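# Perfectly Representative Samples Are Rare: Sharp Bounds for Populations Without Duplicates

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sample is perfectly representative if its mean and prescribed central moments equal those of the population. Deciding whether such a sample exists is known to be NP-hard. We ask how many such samples there can be.**

We bound their proportion for any fixed list of moments that includes the mean, any $N$ pairwise different objects, and any sample size $n$ between a fixed positive power of $N$ and $N/2$. When $N$ and $n$ are multiples of a suitable integer, the bound is sharp up to a constant factor.

For such sizes, we also find the best constant in several cases. If all moments up to a given order are matched, equally spaced values are asymptotically optimal. If the mean, the variance, and the fourth central moment are matched, they are not: the optimum is larger by a factor of 1.048576, and it is attained by the integers coprime to 10.

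## I. Introduction to the problem

A survey designer who wants a sample to resemble the population can compare their means, variances, and higher central moments. The ideal outcome is exact agreement. Gamez, Modave, and Kosheleva [7] considered the mean together with the central moments of orders $2,4,\ldots,2d$. Their reduction shows that it is NP-hard to decide whether exact agreement is possible.

This result concerns the least favorable populations. What happens for the most favorable ones? If all objects are identical, every sample is ideal, so let us assume that the objects are pairwise different. How large can the proportion of ideal samples be, and which populations make it largest?

In this paper, we show that for the statistics of [7] and samples containing half of the population, this proportion is $O(N^{-d^2-3(d+1)/2})$, and that the exponent cannot be improved. We also treat smaller samples and other lists of moments.

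*Comment.* For the mean alone, the question is a form of the Erdős–Moser problem. Sárközy and Szemerédi [14] found the order of magnitude, Stanley [15] proved that arithmetic progressions are optimal, and Nguyen [12] gave the asymptotic constant and a stability theorem.

For the mean and the variance, the order of magnitude up to a factor $N^\varepsilon$ can be derived from the recent energy bound of Cushman, Demeter, and Wu [4] and the inverse theorems of Nguyen and Vu [13]. For the particular population of consecutive integers, Freiman and Litsyn [6] counted the splittings with equal power sums.

We know of no earlier result for arbitrary populations that gives the best constant beyond the mean, or the correct exponent when some orders are skipped, as they are in [7].

## II. Towards formulation of the problem in exact terms

**Definition 1.** *A* population *$X$ consists of $N$ objects, the $i$-th of which is described by a real vector $(x_{1,i},\ldots,x_{k,i})$ of $k$* characteristics. *It is* without duplicates *if these vectors are pairwise different. A* sample *is a non-empty subset of $\{1,\ldots,N\}$.*

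**Definition 2.** *A* list of orders *is a finite set $\Omega$ of positive integers that contains 1. A sample is* perfect *if, for each characteristic, it has the same mean as the population, and the same central moment of each order $e\in\Omega\setminus\{1\}$. We denote by $F(X,n)$ the proportion of perfect samples among the samples of size $n$.*

*Comment.* As in [7], the moments of a sample are averages with denominator $n$. For $\Omega=\{1,2,4,\ldots,2d\}$, the perfect samples are the samples at distance 0 in the $2d$-th order selection problem of [7]. The complement of a proper perfect sample is perfect, so it suffices to consider $n\le N/2$.

Throughout the paper, we fix $\Omega$ and $\alpha\in(0,1)$, and we let
$$N\to\infty,\qquad N^\alpha\le n\le N/2 .$$
All estimates are uniform in $n$, $k$, and $X$. We put
$$m=|\Omega|,\qquad \sigma=\sum_{e\in\Omega}e,\qquad \theta=\frac nN,\qquad \nu=N\theta(1-\theta).$$

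**Definition 3.** *The* benchmark proportion *is*
$$B(N,n)=\prod_{e\in\Omega}\frac{e!}{b_e\,N^e\sqrt{2\pi\nu}},\qquad\text{where}\quad b_e=\frac1{\binom{2e}{e}\sqrt{2e+1}} .$$

Thus $B(N,n)$ has order $N^{-\sigma}n^{-m/2}$. The number $b_e$ is the least $L^2[0,1]$ norm of a monic polynomial of degree $e$. It is attained by the rescaled Legendre polynomial.

**Definition 4.** *For a prime $p$ and a real number $\lambda\in[1,p)$, let*
$$\gamma_p(\lambda)=\sum_{e\in\Omega}\operatorname{ord}_p\frac{\lfloor e\lambda\rfloor!}{e!},\qquad \kappa_p=\max_{1\le\lambda<p}\frac{p^{\gamma_p(\lambda)}}{\lambda^{\sigma}} .$$
*The* arithmetic factor *of $\Omega$ is $\kappa=\prod_p\kappa_p$.*

Each $\kappa_p$ is at least 1. We will see that all but finitely many of them equal 1.

## III. Main results

Below, the sizes $N$ and $n$ are called *admissible* if both are multiples of a certain positive integer that depends only on $\Omega$.

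**Proposition 1.** *For every list of orders, every population without duplicates satisfies*
$$F(X,n)\le(\kappa+o(1))\,B(N,n).$$
*For large admissible sizes, one characteristic with equally spaced values gives $F(X,n)\ge c\,B(N,n)$, where $c>0$ depends only on $\Omega$.*

**Proposition 2.** *Let $\Omega=\{1,2,\ldots,m\}$ with any $m\ge1$, or let $\Omega=\{1,2,4,\ldots,2d\}$ with $d=3$ or $d\ge1000$. Then every population without duplicates satisfies*
$$F(X,n)\le(1+o(1))\,B(N,n).$$
*For admissible sizes, equally spaced values give asymptotic equality.*

**Proposition 3.** *Let $\Omega=\{1,2,4\}$. Then every population without duplicates satisfies*
$$F(X,n)\le(1.048576+o(1))\,B(N,n).$$
*For admissible sizes, asymptotic equality holds for the $N$ integers of least absolute value that are coprime to 10, whereas equally spaced values give only $(1+o(1))B(N,n)$.*

*Comment.* For example, the proportion of half-size samples with the correct means and variances is at most
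$$\left(\frac{48\sqrt{15}}{\pi}+o(1)\right)N^{-4},$$
and this constant is the best possible.

The number $1.048576=5\cdot(4/5)^7$ is exact. Omitting the multiples of 5 spreads the values out, which costs the factor $(4/5)^7$. In return, all fourth powers become congruent modulo 5, which gains the factor 5.

For $\Omega=\{1,2,4,\ldots,2d\}$ with $4\le d\le999$, we prove only that the best constant lies between 1 and $\kappa$. We have not evaluated $\kappa$ in these cases.

## IV. Proof of Propositions 1–3

### A. Main idea and notations

If perfect samples are frequent, the vectors of powers of most objects lie in a small generalized arithmetic progression. The main step is a lower bound on the size of any such progression (Subsections B and C). This bound forces most objects into a short ordinary progression (D and E). There, a local limit theorem reduces the question to one inequality for each prime (F–I).

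Subsection C builds on the determinant method of Bombieri and Pila [2], in the $p$-adic form of Heath-Brown [10]. Lattice point counting was applied to a different Littlewood–Offord problem in [8].

Let $\Omega_0=\Omega\cup\{0\}$ and $D=\max\Omega$. We write $\|t\|$ for the distance from $t$ to the nearest integer. The symbols $\ll$ and $\asymp$ hide factors that depend only on fixed parameters.

Let $A$ be a finite set. A space $W\subseteq\mathbb R^A$ is *rational* if it is spanned by its lattice $W_{\mathbb Z}$ of integer-valued functions. Let $H(W)$ be the product of the successive minima of this lattice in the maximum norm. Each minimum is at least 1. Hence each is at most $H(W)$, and restriction to a subset of $A$ does not increase $H$.

For rational $V\subseteq W$, define $H(W/V)$ in the same way, using the quotient lattice and the quotient norm. In bounded dimension,
$$H(W)\asymp H(V)\,H(W/V).\tag{1}$$
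This follows from Minkowski's second theorem, because the volume of a symmetric convex body is comparable to the volume of a central section times the volume of the corresponding projection.

### B. A lemma on congruences

We first show that congruences to a total modulus of almost $N$ can be imposed on $N$ points without creating new linear relations between given functions.

**Lemma 1.** *Fix $s,M,C$ and $\varepsilon,\eta\in(0,1)$, and let $N$ be large. Suppose that:*

- *$A\subseteq\mathbb Z^s$ has $N$ points, with coordinates at most $N^C$ in absolute value;*
- *$U$ is a space of functions on $A$ with $\dim U\le M$, and each non-zero member of $U$ has at most $N^{1-\eta}$ zeros;*
- *$T\subseteq A$ has at most $M$ points, and $\Delta$ is an integer with $0<|\Delta|\le N^C$.*

*Then there are distinct primes $p_1,\ldots,p_j$ and affine functions $\ell_1,\ldots,\ell_j$ with integer coefficients such that:*

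- *$p_1\cdots p_j\ge N^{1-\varepsilon}$;*
- *$p_i$ divides neither $\Delta$ nor any value of $\ell_i$ on $T$;*
- *no non-zero member of $U$ vanishes on all of*
$$A^*=\{b\in A:\ p_i\mid\ell_i(b)\text{ for all }i\}.$$

**Proof.** Fix an integer $J>8M/(\varepsilon\eta)$ and put $P=N^{1/J}$. Choose $a\in A$ uniformly. Independently, choose pairs $\omega_i=(p_i,u_i)$ for $1\le i\le J$, where $p_i$ is a uniform prime in $[P,2P]$ and $u_i$ is uniform in $\{0,\ldots,p_i-1\}^s$. Put $\ell_i(b)=u_i\cdot(b-a)$.

A non-zero integer of size $N^{O(1)}$ has only $O(1)$ prime factors in $[P,2P]$. So, for given $b\ne a$,
$$\Pr(p_i\mid\ell_i(b))\ll(\log N)/P.\tag{2}$$

Let $A_j\subseteq A$ be defined by the first $j$ congruences, and let $Z_j\subseteq U$ be the subspace of functions vanishing on $A_j$. The chain $Z_0\subseteq Z_1\subseteq\cdots$ has at most $M$ strict inclusions. Hence some $j$ with $(1-\varepsilon)J\le j\le J-1$ satisfies
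$$\Pr(Z_j\ne Z_{j-1})\le 2M/(\varepsilon J).$$
Fix this $j$. By symmetry, resampling any one of $\omega_1,\ldots,\omega_j$ changes $Z_j$ with at most twice this probability. The sum of these $j$ probabilities of change is therefore at most $4M/\varepsilon$.

Assign orthonormal vectors to the possible values of $Z_j$, and let $\Phi$ be the resulting random unit vector. For each $a$, take its orthogonal Efron–Stein decomposition [5], $\Phi=\sum_S\Phi_S$, in the variables $\omega_1,\ldots,\omega_j$. Then $\sum_S\mathbb E|\Phi_S|^2=1$, while $\sum_S|S|\,\mathbb E|\Phi_S|^2$ equals the sum of the probabilities of change. So some $S$ with $|S|\le8M/\varepsilon$ has $\mathbb E|\Phi_S|^2\ge2^{-J-1}$. Consequently,
$$\mathbb E\sum_Z\Pr(Z_j=Z\mid a,\omega_S)^2=\mathbb E\,\bigl|\mathbb E(\Phi\mid a,\omega_S)\bigr|^2\ge2^{-J-1}.\tag{3}$$

Call an outcome *good* if the primes are distinct, the second conclusion of the lemma holds, and
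$$|A_j|\ge \frac{N}{(2P)^j\log N}.$$
The first two conditions hold with probability $1-o(1)$, by (2) and the remark preceding it. So does the third, because the pairs $\omega_i$ split $A$ into at most $(2P)^j$ classes, and $A_j$ is the class of the random point $a$.

Suppose that the lemma fails. Then $Z_j\ne0$ for every good outcome. By (3), we can fix $a$, $\omega_S$, and $Z\ne0$ so that, with conditional probability at least $2^{-J-2}$, the outcome is good and $Z_j=Z$.

On this event, $A_j$ lies in the zero set of a fixed non-zero member of $Z$. We estimate by (2) the expected number of points $b\ne a$ of this zero set that belong to $A_j$, and obtain
$$\frac{N}{(2P)^j\log N}-1\ll N^{1-\eta}\left(\frac{\log N}{P}\right)^{j-|S|}.$$
Since $N/P^j\ge P$, this gives $N^\eta\ll N^{|S|/J}(\log N)^J$. That contradicts the choice of $J$. ∎

### C. Spaces that contain powers are large

**Lemma 2.** *Fix $r$ and $\varepsilon>0$, and let $|A|=N$ be large. Let $W\subseteq\mathbb R^A$ be a rational space of dimension at most $r$ that contains the constants. Suppose that the set*
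$$Y=\{y\in W\otimes\mathbb C:\ y^e\in W\otimes\mathbb C\text{ for all }e\in\Omega\}$$
*separates the points of $A$. Then $H(W)\ge N^{\sigma-\varepsilon}$.*

**Proof.** We may assume that $H(W)\le N^\sigma$ and $\varepsilon<1/2$. It suffices to obtain the exponent $\sigma-O(\varepsilon)$.

*Step 1: removing large zero sets.* Let $t$ be a large integer, depending only on $r,\Omega,\varepsilon$. The products of at most $t$ members of $W$ span a space $\mathcal P$ of dimension at most $M=\binom{r+t}{r}$. Put $\eta=\varepsilon/M$.

While some non-zero member of $\mathcal P$ has more than $|A|^{1-\eta}$ zeros, replace $A$ by its zero set. Each replacement lowers $\dim\mathcal P$, so at least $N^{1-\varepsilon}$ points remain. Let $N$, $W$, and $Y$ now refer to the remaining set. Then $H(W)\le N^{2\sigma}$, and every non-zero member of $\mathcal P$ has at most $N^{1-\eta}$ zeros.

*Step 2: integer coordinates.* For $e\in\Omega_0$, consider the span of all $y^{e'}$ with $y\in Y$, $e'\in\Omega_0$, and $e'\le e$. It is invariant under all automorphisms of $\mathbb C$. So it is the complexification of a rational space $V_e\subseteq W$.

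We claim that $V_1$ has a basis of integer-valued functions $z_1,\ldots,z_s$ bounded by $N^C$, where $C$ depends only on $r$ and $\Omega$. To see this, use a basis of $W$ consisting of integer-valued functions bounded by $N^{2\sigma}$. In these coordinates, $Y$ is defined by determinantal equations of degree at most $D$, with integer coefficients of size $N^{O(1)}$. A bounded number of these equations span all the others.

The reduced echelon basis of the span of the solutions is a first-order definable function of the coefficients. By quantifier elimination over $\mathbb C$ [11, Section 3.2], such a function is given piecewise by finitely many fixed rational functions over $\mathbb Q$. Clearing denominators proves the claim.

The functions $z_i$ separate points, so we regard $A$ as a subset of $\mathbb Z^s$.

*Step 3: reduction to one order.* Let $e\in\Omega$, and let $e^-$ be its predecessor in $\Omega_0$. Let $W'$ be rational with $V_e\subseteq W'\subseteq W$. Let $\mu_1,\ldots,\mu_h$ be the successive minima of $W'/V_{e^-}$, attained by $g_1,\ldots,g_h\in W'_{\mathbb Z}$. We will prove that
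$$\Pi:=\prod_l\max(\mu_l,1)\ge N^{e(1-2\varepsilon)}.\tag{4}$$

This implies the lemma. Indeed, let $W''$ be spanned by $V_{e^-}$ and the $g_l$ with $\mu_l<1$. By (1), $H(W')\asymp\Pi\cdot H(W'')$. Start with $W'=W$ and $e=D$, repeat with $W''$ and $e^-$, and so on. Multiplying the resulting inequalities gives $H(W)\gg N^{\sigma(1-2\varepsilon)}$.

In proving (4), we may assume that $\Pi\le N^e$.

*Step 4: an upper bound for determinants.* Give each $z_i$ weight 1 and each $g_l$ weight $e$. Let $U_w$ be the space of functions spanned by the monomials of weight at most $w$. Put
$$u_w=\dim U_w,\qquad R=\sum_{w<t}u_w,$$
where $u_w=0$ for $w<0$.

Order the monomials by weight, then by total degree in the $z_i$, then lexicographically. Call a monomial *standard* if, as a function on $A$, it is not a combination of smaller ones. Divisors of standard monomials are standard, and the standard monomials of weight at most $w$ form a basis of $U_w$.

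Take a variable of weight $w$ and add its exponents over the standard basis of $U_t$. At most $u_{t-iw}$ basis monomials are divisible by its $i$-th power, so the sum is at most
$$\sum_{i\ge1}u_{t-iw}\le R/w.\tag{5}$$
The sum of the weights of all the basis monomials is $tu_t-R$. There are at most $2r$ variables, so (5) gives
$$u_t\le(2r+1)R/t.\tag{6}$$

Moreover, a standard monomial has degree at most $s(e-1)$ in the $z_i$. Indeed, choose a basis $y_1,\ldots,y_s\in Y$ of $V_1\otimes\mathbb C$. A monomial of larger degree is a combination of terms each divisible by some $y_i^e$. Each $y_i^e$ is a combination of the $g_l$ plus a polynomial of degree less than $e$ in the $z_i$. This substitution produces only smaller monomials.

Now evaluate the standard basis of $U_t$ at any $u_t$ points of $A$, and take the determinant. Subtract from each $g_l$ a member of $V_{e^-}$ so that its maximum norm becomes $\mu_l$. A monomial of weight $w$ changes by a member of $U_{w-1}$, so the determinant is unchanged. By (5),
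$$|\det|\ll N^{CrD\,u_t}\,\Pi^{R/e}.\tag{7}$$

*Step 5: a lower bound for one determinant.* Choose a set $T$ of $u_t$ points whose determinant $\Delta$ is non-zero. By (7), $|\Delta|\le N^{O(1)}$. Apply Lemma 1 to $U_t\subseteq\mathcal P$. Let $p$ be one of the resulting primes, with affine function $\ell$.

For $w\le t$, let $L_w$ consist of the members of $U_w$ whose values on $T$ are rational with denominators prime to $p$. This is a free $\mathbb Z_{(p)}$-module of rank $u_w$. Since $p\nmid\Delta$, the standard monomials form a basis of $L_t$. In particular, the members of $L_t$ are $p$-integral on all of $A$.

The values of $\ell$ on $T$ are units modulo $p$. Hence
$$L_t\supseteq\ell L_{t-1}\supseteq\ell^2L_{t-2}\supseteq\cdots$$
is a chain of saturated submodules of ranks $u_t,u_{t-1},\ldots$. Choose a basis of $L_t$ adapted to this chain. On $A^*$, the members of $\ell^iL_{t-i}$ are divisible by $p^i$. So the determinant at any $u_t$ points of $A^*$ is divisible by $p^R$.

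This holds for each of the primes, and Lemma 1 guarantees that one such determinant is non-zero. Its absolute value is at least $N^{(1-\varepsilon)R}$. Comparing with (7) and using (6), we obtain (4), provided that $t$ is large enough. ∎

### D. Reduction to one integer characteristic

Fix $\varepsilon\in(0,1/4)$. In proving the upper bounds, we may assume that $F(X,n)\ge\varepsilon B(N,n)$. In Subsections D–G, implied constants may depend on $\varepsilon$.

Shift each characteristic so that its population mean is 0. Let $v_i$ be the vector with coordinates 1 and $x_{j,i}^e$, for $j\le k$ and $e\in\Omega$. A sample $I$ is perfect and has size $n$ exactly when $\sum_{i\in I}v_i=\theta\sum_iv_i$.

Include each object in $I$ independently with probability $\theta$, and let $\rho$ be the probability of this equality. By Stirling's formula,
$$\rho=(1+o(1))\frac{F(X,n)}{\sqrt{2\pi\nu}}\gg N^{-\sigma}n^{-(m+1)/2}.\tag{8}$$

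We use the following theorem [13, Theorem 3.2], in which $hK$ denotes the $h$-fold sumset.

> Let $K$ be a finite subset of a torsion-free abelian group with $0\in K$. Suppose that $|hK|\le h^C|K|$ for some integer $h\ge2$. Then $K$ lies in a proper symmetric generalized arithmetic progression $Q$ of rank $r=O_C(1)$ and size $O_C(h^{-r}|hK|)$.

Here $Q=\{\sum_{l\le r}w_l\mathbf g_l:\ w_l\in\mathbb Z,\ |w_l|\le M_l\}$, and "proper" means that all these sums are different. We repeat the argument of [13, Section 5], because our $\theta$ may tend to 0.

We have
$$|1-\theta+\theta\exp(2\pi\mathrm it)|\le\exp\bigl(-2\theta(1-\theta)\sin^2\pi t\bigr)\le\exp(-4\theta\|t\|^2).\tag{9}$$
On the torus dual to the group generated by the $v_i$, put $\psi(u)=\theta\sum_i\|u(v_i)\|^2$. Fourier inversion gives $\rho\le\int\exp(-4\psi)$. So, for some integer $\tau\ge1$, the set $S=\{\psi\le\tau\}$ has measure $|S|\gg\rho\exp(\tau)$. In particular, $\tau\ll\log N$.

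Let $A$ be the set of objects for which the average of $\|u(v_i)\|^2$ over $S$ is at most $\tau/(\varepsilon n)$. By Markov's inequality, $|A|\ge(1-\varepsilon)N$. Put
$$K=\{0\}\cup\{v_i:i\in A\},\qquad h=\left\lfloor\tfrac1{10}\sqrt{\varepsilon n/\tau}\right\rfloor .$$
For $v\in hK$, the average of $\|u(v)\|^2$ over $S$ is at most $1/100$, so the average of $\cos2\pi u(v)$ exceeds $1/2$. Parseval's identity gives $|hK|\le4/|S|$.

Since $n\ge N^\alpha$, the quoted theorem applies. It gives $K\subseteq Q$ with $r=O(1)$ and
$$|Q|\ll h^{-r}\exp(-\tau)/\rho\ll N^\sigma n^{(m+1-r)/2}.\tag{10}$$

The coordinates $w_l$ of the vectors $v_i$ are integer-valued functions on $A$. Their span $W$ has dimension at most $r$ and satisfies $H(W)\le|Q|$. It contains 1 and all the functions $x_j^e$. There are no duplicates, so Lemma 2 gives $|Q|\ge N^{\sigma-\alpha/4}$. By (10), $r\le m+1$.

It follows that at most $m+1$ characteristics suffice to separate the points of $A$. One of them, say $x$, takes at least $|A|^{1/(m+1)}$ values. Its powers $x^e$, $e\in\Omega_0$, are then independent. Therefore they span $W$, $r=m+1$, and
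$$H(W)\ll N^\sigma.\tag{11}$$

Every $y\in Y$ is a polynomial in $x$ of degree at most $D$, and so is $y^D$. As $x$ takes more than $D^2$ values, $y$ must be affine in $x$. Thus all characteristics are affine in $x$ on $A$, and $x$ is injective on $A$. Also, the span of $Y$ is the span of 1 and $x$, which is therefore rational, as in Step 2 above.

Hence $x$ is an affine function of an integer-valued function $z$. Normalize $z$ so that its least value is 0 and its values have greatest common divisor 1. From now on, we identify $A$ with the set of these values.

### E. Consequences for the range of values

Let $L=\max A$. We show that $L\ll N$, using the family of polynomials from Coppersmith's method [3].

The lattice $W_{\mathbb Z}$ has a basis of rational polynomials $f_e(z)$ of degrees $e\in\Omega_0$, with $f_0=1$ and $f_1=z$. Let $c_e$ be the leading coefficient of $f_e$. Let $\mu_e$ be the distance, in the maximum norm on $A$, from $f_e$ to the span of the preceding basis polynomials. Then $\mu_0=1$ and $\mu_1=L/2$. By (1) and (11), $\prod\mu_e\ll N^\sigma$.

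Let $e\in\Omega$ with $e\ge2$, and put $t=2\sigma+1$. Let $w$ be the least diameter of a set of $et$ points of $A$, so that $1\le w\ll L/N$.

The polynomials $z^bf_e^a$, for $0\le b<e$ and $0\le a<t$, have degrees $0,1,\ldots,et-1$. Their determinant at those $et$ points is a non-zero integer. Up to sign, it equals $c_e^{et(t-1)/2}$ times a Vandermonde determinant. Therefore $|c_e|^{t-1}w^{et-1}\ge1$, that is,
$$|c_e|w^e\ge w^{-(e-1)/(2\sigma)}.$$

By the definition of $w$, the set $A$ contains $e+1$ points at mutual distances $\gg Nw$. The divided difference at these points annihilates polynomials of lower degree, so
$$\mu_e\gg|c_e|(Nw)^e\gg N^e(L/N)^{-e/(2\sigma)}.$$
Multiplying, we get $N^\sigma\gg N^\sigma(L/N)^{1/2}$. Thus
$$L\ll N,\qquad \mu_e\asymp N^e.\tag{12}$$

After subtracting integer combinations of the preceding basis polynomials, we may assume that $|f_e|\ll N^e$ on $A$. Interpolation at $D+1$ points with gaps $\gg N$ shows that the coefficient of $z^i$ in $f_e$ is $O(N^{e-i})$. Interpolation at $D+1$ points in an interval of bounded length shows that all the coefficients have a bounded common denominator.

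### F. A local limit lemma

**Lemma 3.** *Let $A\subseteq\mathbb Z\cap[0,CN]$ with $N/2\le|A|\le N$. Let $W$ be spanned by polynomials $f_e$ of degrees $e\in\Omega_0$, with $f_0=1$. Suppose that their coefficients are rational with a common denominator at most $C$, and that the coefficient of $z^i$ in $f_e$ is at most $CN^{e-i}$ in absolute value.*

*There is an integer $q=q(C,\Omega)$ with the following property. Suppose that each residue class modulo $q$ that meets $A$ contains $\gg N$ of its points. Let $G$ be the covolume of $W_{\mathbb Z}$ in the root-mean-square norm $|\cdot|_2$ on $A$. Let $I$ contain each point of $A$ independently with probability $\theta$. Then the random functional $f\mapsto\sum_{z\in I}f(z)$ on $W$ equals any given functional with probability at most*
$$\frac{1+o(1)}{G\,\bigl(2\pi\theta(1-\theta)|A|\bigr)^{(m+1)/2}}.$$
*For its expectation, asymptotic equality holds, provided that the expectation is integer-valued on $W_{\mathbb Z}$.*

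**Proof.** We apply Fourier inversion on $W/W_{\mathbb Z}$. By (9), the functions $f$ for which the average of $\|f(z)\|^2$ over $A$ exceeds $n^{-1/2}$ contribute at most $\exp(-2\sqrt n)$. This is negligible, since $G\ll N^\sigma$.

Any other $f$ is within $o(1)$ of an integer at $N/3$ or more points of $[0,CN]$. By the Erdős–Turán inequality, the exponential sum of some bounded non-zero integer multiple of $f$ over this interval has size $\gg N$. Weyl's inequality (see [9, Proposition 4.3]) then says that, for each $i\ge1$, the coefficient of $z^i$ in $f$ is within $O(N^{-i})$ of a fraction with bounded denominator.

Write $f=\sum u_ef_e$. By descending induction on $e$, each $u_e$ is within $O(N^{-e})$ of such a fraction. So $f=f'+f''$ with $f',f''\in W$, where the coefficients of $f'$ lie in $q^{-1}\mathbb Z$ and those of $t\mapsto f''(Nt)$ are bounded. Here $q$ depends only on $C$ and $\Omega$.

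Any limit of the polynomials $f''(Nt)$ takes values in $q^{-1}\mathbb Z$ on a set of positive measure. It is therefore a constant in $q^{-1}\mathbb Z$. Moving a constant into $f'$, we may assume that $f''=o(1)$ on $[0,CN]$.

If $f'$ were non-integral at a point of $A$, then $\|f\|\ge1/q-o(1)$ would hold on the whole residue class of that point. This contradicts the choice of $f$, since that class contains $\gg N$ points of $A$. Hence $f'\in W_{\mathbb Z}$.

The maximum norm and $|\cdot|_2$ are comparable on $W$, by interpolation at well-separated points. So the remaining part of the torus is the one-to-one image of the ball $|f|_2^2\le n^{-1/2}$. On this ball, the centered characteristic function is
$$\exp\bigl(-(2\pi^2+o(1))\,\theta(1-\theta)|A|\,|f|_2^2\bigr).$$
Integrating its absolute value and dividing by $G$ gives the upper bound. Integrating the function itself gives the last assertion. ∎

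### G. The upper bound

We return to the set $A$ of Subsection E and take $q$ from Lemma 3. Delete the residue classes modulo $q$ that contain fewer than $\varepsilon N/q$ points of $A$. This leaves $N'\ge(1-2\varepsilon)N$ points. We condition on the choices made for all other objects and apply Lemma 3. By (8),
$$F(X,n)\le\frac{(1-2\varepsilon)^{-(m+1)/2}+o(1)}{G\,(2\pi\nu)^{m/2}}.\tag{13}$$

Let $f_e$, with leading coefficients $c_e$, now denote a triangular basis of the lattice $W_{\mathbb Z}$ for the remaining points. Its coefficients again have a bounded common denominator. So the set $S$ of integers at which all the $f_e$ are integral has a bounded period. Let $\delta$ be its density.

The remaining points $z_1<\cdots<z_{N'}$ lie in $S$, so $z_j-z_i\ge(j-i)/\delta-O(1)$. Thus, for each real $a$, there is $t\in[0,N']$ with $|z_i-a|\ge|i-t|/\delta-O(1)$ for all $i$. Apply this to the real parts of the roots of a monic polynomial $g$ of degree $e$. We get
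$$|g(z_i)|\ge\delta^{-e}\prod_{l=1}^e|i-t_l|-O(N^{e-1}),$$
and hence $|g|_2\ge(1-o(1))\,b_e(N'/\delta)^e$. Gram–Schmidt orthogonalization now gives
$$G\ge(1-o(1))\prod_{e\in\Omega}|c_e|\,b_e\,(N'/\delta)^e .$$
Together with (13), this yields
$$\frac{F(X,n)}{B(N,n)}\le\Bigl((1-2\varepsilon)^{-\sigma-(m+1)/2}+o(1)\Bigr)K^*,\qquad K^*=\prod_{e\in\Omega}\frac{\delta^e}{e!\,|c_e|}.\tag{14}$$
Since $\varepsilon$ is arbitrary, it remains to bound $K^*$. This amounts to comparing Bhargava's generalized factorials of $S$ [1] with the density of $S$.

*Arbitrary orders.* Let $S_p$ be the set of integers at which all the $f_e$ are $p$-integral, and let $\delta_p$ be its density. By the Chinese remainder theorem, $\delta=\prod_p\delta_p$. Write $1/\delta_p=p^a\lambda$ with an integer $a\ge0$ and $1\le\lambda<p$. Fix $e\in\Omega$ and put $M=\lfloor e\lambda\rfloor$.

A block of $p^a(M+1)$ consecutive integers contains on average $(M+1)/\lambda>e$ points of $S_p$. So some block contains $e+1$ such points $s_0,\ldots,s_e$, and
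$$c_e=\sum_i\frac{f_e(s_i)}{\prod_{j\ne i}(s_i-s_j)}.$$
For fixed $i$, the points congruent to $s_i$ modulo $p^a$ lie in a progression with difference $p^a$ and $M+1$ terms. So the product of the corresponding numbers $(s_i-s_j)/p^a$ divides $M!$. The other differences are not divisible by $p^a$. Hence
$$-\operatorname{ord}_pc_e\le ae+\operatorname{ord}_pM!.$$
The contribution of $p$ to $K^*$ is thus at most $p^{\gamma_p(\lambda)}\lambda^{-\sigma}\le\kappa_p$. So $K^*\le\kappa$, which proves the upper bound in Proposition 1.

*Consecutive orders.* Let $\Omega=\{1,\ldots,m\}$, and let $s_0<\cdots<s_m$ be consecutive points of $S$. The determinant of the values $f_e(s_i)$ is a non-zero integer, so
$$\prod_e|c_e|^{-1}\le\prod_{i<j}(s_j-s_i).$$
As $s_0$ runs through a period of $S$, the average of $s_j-s_i$ is $(j-i)/\delta$. By the inequality between arithmetic and geometric means, the right-hand side is at most $\delta^{-\sigma}\prod_e e!$ for some $s_0$. Thus $K^*\le1$ in this case.

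### H. Populations that attain the bounds

Let $N$ be a multiple of 8. Consider two populations with one characteristic, each having $N$ values and mean 0:

- $X_1$ consists of the odd integers with $|x|<N$;
- $X_2$ consists of the integers coprime to 10 with $|x|<5N/4$.

Every equally spaced population is an affine image of $X_1$ and has the same perfect samples.

After a translation, Lemma 3 applies to both populations, with $W$ spanned by the $x^e$, $e\in\Omega_0$. The members of $W_{\mathbb Z}$ have a bounded common denominator. The population average of $x^e$ is a fixed rational polynomial in $N$. So the expectation in Lemma 3 is integral whenever $n$ is a multiple of a suitable constant. We define admissibility by a common multiple of this constant and 8. Then
$$F(X,n)=(1+o(1))(2\pi\nu)^{-m/2}/G.$$
Since $G\ll N^\sigma$, the lower bound in Proposition 1 follows.

Now let $\Omega$ be $\{1,\ldots,m\}$ or $\{1,2,4,\ldots,2d\}$. The values are asymptotically uniformly distributed in a symmetric interval of length $\beta N$, where $\beta=2$ for $X_1$ and $\beta=5/2$ for $X_2$. For each $e\in\Omega$, the Legendre polynomial of degree $e$ for this interval belongs to $W$. So, for a triangular basis of $W_{\mathbb Z}$ with leading coefficients $c_e$,
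$$\frac{F(X,n)}{B(N,n)}=(1+o(1))\prod_{e\in\Omega}\frac1{e!\,|c_e|\,\beta^e}.\tag{15}$$

For $X_1$, the lattice contains the polynomials
$$\binom{(x-1)/2+\lfloor e/2\rfloor}{e},\qquad e\in\Omega,$$
which are even in $x$ when $e$ is even. Their leading coefficients $1/(2^ee!)$ are the smallest possible for polynomials that are integral at $e+1$ consecutive odd numbers. So the product in (15) equals 1.

For $X_2$ and $\Omega=\{1,2,4\}$, the lattice contains
$$\frac{x-1}2,\qquad\frac{x^2-1}8,\qquad\frac{(x^2-1)(x^2-9)}{1920}.$$
Indeed, the last numerator is divisible by 384 for odd $x$, and it is congruent to $x^4-1$ modulo 5. So the product in (15) is at least $5\cdot(4/5)^7$.

### I. Computing the arithmetic factor

For $\lambda<p$ and $M=\lfloor e\lambda\rfloor$, we have
$$\operatorname{ord}_pM!=\lfloor M/p\rfloor+\operatorname{ord}_p\lfloor M/p\rfloor!\le e\lambda/p+\operatorname{ord}_pe!.$$
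Hence $\gamma_p(\lambda)\le\sigma\lambda/p$.

For $p\ge3$ and $5/2\le\lambda\le p$, we have $(\ln\lambda)/\lambda\ge(\ln p)/p$. This is because $(\ln\lambda)/\lambda$ is unimodal and $(\ln2.5)/2.5>(\ln3)/3$. So only $\lambda<\min(p,5/2)$ needs to be considered. In particular, $\kappa_p=1$ for $p>5D/2$, and $\kappa$ is finite.

Let now $\Omega=\{1,2,4,\ldots,2d\}$, so that $\sigma=d^2+d+1$.

*The cases $d=2$ and $d=3$.* The table lists each jump of the step function $\gamma_p$ in the relevant range, in the form $\lambda\mapsto\gamma_p(\lambda)$.

| $p$ | $d=2$, $\sigma=7$ | $d=3$, $\sigma=13$ |
|---|---|---|
| 2 | $3/2\mapsto1$ | $4/3\mapsto3,\ \ 3/2\mapsto4,\ \ 5/3\mapsto5$ |
| 3 | $3/2\mapsto2,\ \ 9/4\mapsto4$ | $3/2\mapsto4,\ \ 2\mapsto5,\ \ 9/4\mapsto7$ |
| 5 | $5/4\mapsto1$ | $5/4\mapsto1,\ \ 5/3\mapsto2$ |
| 7 | $7/4\mapsto1$ | $7/6\mapsto1,\ \ 7/4\mapsto2,\ \ 7/3\mapsto3$ |
| 11 | none | $11/6\mapsto1$ |
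| 13 | none | $13/6\mapsto1$ |

Every entry satisfies $p^{\gamma_p(\lambda)}<\lambda^\sigma$, except the one with $d=2$ and $p=5$. Thus $\kappa=5\cdot(4/5)^7$ for $d=2$, and $\kappa=1$ for $d=3$.

*The case $d\ge1000$.* Put $h=\lambda-1>0$. Then $\gamma_p(\lambda)$ is the sum of $\operatorname{ord}_p(2j+s)$ over the integers $1\le s\le2dh$ and $s/(2h)\le j\le d$.

For fixed $s$, the numbers $2j+s$ are at most $5d$ and form a progression with difference 2. Count the multiples of each power of $p$ in it.

- For odd $p$, the progression contributes at most $\log_p(5d)+(d-s/(2h))/(p-1)$.
- For $p=2$, it contributes nothing if $s$ is odd, and at most $\log_2(5d)+2(d-s/(2h))$ if $s$ is even.

In both cases, summing over $s$ gives
$$\gamma_p(\lambda)\ln p\le hd^2\left(\frac{\ln p}{p-1}+\frac{2\ln(5d)}d\right)\le hd^2\left(\frac{\ln p}{p-1}+0.018\right).$$
For odd $p$, the last bracket is below $0.57$, while $\ln\lambda\ge0.61h$ for $\lambda\le2.5$. For $p=2$, it is below $0.712$, while $\ln\lambda\ge0.713h$ for $\lambda\le1.9$.

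It remains to treat $p=2$ and $1.9\le\lambda<2$. For even $e$ and $M=\lfloor e\lambda\rfloor$, we have
$$\operatorname{ord}_2M!\le\frac{3M}4+\operatorname{ord}_2(e/2)!,\qquad \operatorname{ord}_2e!=\frac e2+\operatorname{ord}_2(e/2)!.$$
Hence $\gamma_2(\lambda)\le\sigma(3\lambda-2)/4\le\sigma\log_2\lambda$. The last inequality holds at $1.9$ and at $2$, and therefore between them by concavity. Thus $\kappa=1$.

Together with Subsections G and H, this proves Propositions 2 and 3. ∎

## V. Auxiliary result

### A. Motivation

By Proposition 3, an optimal population need not be equally spaced. Could a population of a quite different shape, such as a multi-dimensional grid, come within a constant factor of the optimum? It cannot.

### B. Result

**Proposition 4.** *For every $\varepsilon>0$, there is $C=C(\Omega,\alpha,\varepsilon)$ such that the following holds for large $N$ and $N^\alpha\le n\le N/2$. If a population without duplicates satisfies $F(X,n)\ge\varepsilon B(N,n)$, then all but $\varepsilon N$ of its objects lie in one arithmetic progression in $\mathbb R^k$ with at most $CN$ terms.*

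### C. Proof of Proposition 4

We may assume that $\varepsilon<1/4$. By Section IV-D, on a set of at least $(1-\varepsilon)N$ objects, all characteristics are affine functions of one integer-valued function $z$. By (12), $0\le z\le L\ll N$. ∎

## VI. Conclusions

Suppose that no two objects coincide, that the sample size is between $N^\alpha$ and $N/2$, and that the mean is among a fixed list of matched moments. Then each moment of order $e$ contributes a factor of order $N^{-e}n^{-1/2}$ to our upper bound on the proportion of perfect samples. For admissible sizes, this bound has the right order. Only populations that essentially fill a positive fraction of an arithmetic progression come within a constant factor of it.

The best constant depends on arithmetic. Equal spacing is asymptotically optimal when no order is skipped. For the mean and the even orders up to $2d$, it is optimal when $d=1$, $d=3$, or $d\ge1000$, and it is not optimal when $d=2$. The best constant for $4\le d\le999$ is left open.
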